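# A Dimension-Free Bootstrap for Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an online bootstrap for Polyak–Ruppert averaged linear stochastic approximation (LSA) whose accuracy for linear functionals does not depend on the dimension $d$, the condition number, or the rate of decay of the step sizes. It runs bootstrap trajectories in antithetic pairs and uses the negative of their cross-covariance. After $n$ steps and with $M$ pairs, its confidence intervals have coverage error $C(n^{-1/2}+M^{-1/2})$, where $C$ depends only on the level and on two moment ratios. The intervals cover the solution after a burn-in. With mini-batches they cover the mean of the averaged iterate for every $n$, even when $d\gg n$. Confidence ellipsoids are valid for $d=o(n)$. The rate $n^{-1/2}$ and the range $d=o(n)$ are optimal for estimating the sampling law. The standard multiplier bootstrap attains neither. In Gaussian regression with a constant step $\alpha\in[1/n,c/d]$, its error for linear functionals is at least $c\alpha d-Cn^{-1/2}$, and its error on balls tends to one when $d\gg n^{2/3}$.

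## 1 Introduction

LSA estimates the solution $\theta^\star\in\mathbb R^d$ of $\bar A\theta=\bar b$ from i.i.d. random affine maps $g_k(\theta)=A_k\theta-b_k$ with mean $\bar g(\theta)=\bar A\theta-\bar b$. Given a deterministic $\theta_0$, step sizes $\alpha_k>0$ and a burn-in $0\le n_0\le n/2$, it computes
$$\theta_k=\theta_{k-1}-\alpha_kg_k(\theta_{k-1}),\qquad \bar\theta_n=\frac1{n-n_0}\sum_{k=n_0+1}^n\theta_k .\tag{1.1}$$
Least-squares stochastic gradient descent (SGD) and temporal difference (TD) learning have this form.

The multiplier bootstrap of [15] builds confidence sets by rerunning (1.1) with $w_kg_k$ in place of $g_k$, where the weights $w_k$ have mean and variance one. Butyrin et al. [4] showed that it can be more accurate than the Polyak–Juditsky limit theorem [19]. The reason is that it reproduces the finite-sample covariance of the linear part of $\bar\theta_n$. Their guarantee requires the nonlinear part to be negligible, so the steps must vanish and $n$ must exceed powers of the dimension and of the condition number. Risk bounds for averaged least squares need none of these restrictions [2]. We show that the restriction on the steps is necessary for the standard bootstrap, and that a different use of its trajectories removes all of them.

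Our contributions are as follows.

- We prove a Berry–Esseen bound $C/\sqrt n$ for every linear functional of $\bar\theta_n$, normalized by its exact mean and variance. The constant is free of the dimension and the conditioning, and the nonlinear part need not be small (Theorem 1).
- We introduce the antithetic bootstrap. Its covariance estimator is exactly unbiased for mini-batches, and its intervals have dimension-free coverage error (Theorems 3 and 4). For least squares with well-conditioned features, it gives coverage error $C/\sqrt n$ for $\theta^\star$ once $n\gtrsim d\log d$.
- We prove that the standard bootstrap cannot satisfy such bounds (Theorem 2), and that no estimator of the sampling law improves on the rate $n^{-1/2}$ or the range $d=o(n)$ (Proposition 2).

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $|\cdot|_F$ for the Euclidean, operator and Frobenius norms, and $|x|_\Lambda^2=x^\top\Lambda x$ for $\Lambda\succeq0$. The $L^p$ norms of $|X|$ and $|X|_\Lambda$ are $\|X\|_p$ and $\|X\|_{\Lambda,p}$. The Kolmogorov distance is $d_K$, and $\rho^{\rm Conv}$ is the largest difference of probabilities over convex Borel sets. The letter $\eta$ denotes a standard Gaussian vector independent of everything else. We write $\mathbb P^b,\mathbb E^b$ for conditioning on the data. Constants $c,C>0$ depend only on the parameters $K,L,p$ below, and $C_r$ also on $r$.

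## 2 Related works

Non-asymptotic validity of the multiplier bootstrap for LSA was proved in [21] and improved in [4]. Gaussian approximation for TD learning is treated in [26, 6], with bounds that grow polynomially in $d$. The sharpest bootstrap result we know is [5], which obtains $O(n^{-1/2})$ in convex distance for steps $k^{-\gamma}$, $1/2\le\gamma<1$, with the model and dimension fixed.

In growing dimension, [1] gives intervals based on the last iterate of least-squares SGD when $n\gtrsim d^{1+\delta}$. It needs a lower bound on the spectrum and has a slower rate. The bootstrap for kernel least squares is analyzed in [17] through the leading linear term. For a constant step in fixed dimension, [18] shows that multiplicative noise changes the limiting covariance.

Several ingredients have precedents. Efron and Stein [12] showed that resampling overweights high-order Hoeffding components, and [13] documents bootstrap failure in high-dimensional regression. Disjoint subsamples give unbiased variance estimators for U-statistics [25, 27], and our covariance identity is an online counterpart of that idea. Lemma 5 is a variant of the bounds in [8, 23, 24]. For sums of independent vectors, approximation on balls in the range $d=o(n)$ is due to [14]. The main new steps here are the dimension-free estimates in Lemmas 3 and 4.

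## 3 Main results

We first fix a way of splitting each update into two halves. Put $m_k=\mathbb E\theta_k$ and let $p\ge4$.

**A1.** The pairs of affine maps $Z_k=(g_k',g_k'')$ are i.i.d., and $g_k=(g_k'+g_k'')/2$. Either $g_k'=2g_k$ and $g_k''=0$ (*single case*), or $g_k',g_k''$ are i.i.d. (*batch case*).

Every i.i.d. LSA recursion can be written in the single form. The batch form is available when a step averages an even number of observations.

**A2($p$).** There are $H\succ0$, $K,L\ge1$ and $\sigma>0$ such that, for all $x,y$, all $k\le n$, and each $g\in\{g_k',g_k''\}$ with linear part $A$,
$$\langle x,\bar Ax\rangle\ge|x|_H^2,\quad \|\langle y,Ax\rangle\|_p\le K|x|_H|y|_H,\quad \|\langle y,(g-\bar g)(m_{k-1})\rangle\|_p\le K\sigma|y|_H.\tag{3.1}$$
Moreover,
$$\operatorname{Var}\langle y,g_k(m_{k-1})\rangle\ge \sigma^2|y|_H^2/L^2\qquad\text{for } n/2<k\le n.\tag{3.2}$$

**A3($p$).** With $\mu=\lambda_{\min}(H)$ and a small absolute constant $c_*$,
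$$\alpha_1\le \frac{c_*}{pK^2\operatorname{Tr}H},\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\frac\mu{16}.$$

For constant steps, A3 places no condition on $\mu$.

**Remark 1.** For least squares, $g(\theta)=\varphi(\langle\varphi,\theta\rangle-Y)$ and $H=\mathbb E\varphi\varphi^\top$. Suppose that $\|\langle x,\varphi\rangle\|_{2p}\le K_0|x|_H$ and $\operatorname{Var}(Y\mid\varphi)\ge s^2$. Under A3, $|m_k-\theta^\star|_H$ is nonincreasing. With one or two observations per step, A2($p$) therefore holds with
$$K=3K_0^2,\qquad \sigma=\|Y-\langle\varphi,\theta^\star\rangle\|_{2p}+|\theta_0-\theta^\star|_H,\qquad L=\sqrt2\,\sigma/s .$$
The linear model may be misspecified. For TD learning with i.i.d. stationary transitions and discount $\varrho$, take $H=(1-\varrho)\mathbb E\varphi\varphi^\top$ and $K$ of order $K_0^2/(1-\varrho)$. For sparse features, $K_0$ itself can grow with $d$.

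**Remark 2.** The bounded Hurwitz setting of [4] is included. After the change of variables given by their Lyapunov matrix, (3.1) holds with $H=aI$, where $a$ is their contraction rate, and (3.2) holds for large $n$. The steps $c_0(k+k_0)^{-\gamma}$ satisfy A3 for large $k_0$ if $0<\gamma<1$, and also if $\gamma=1$ and $c_0\ge16/a$.

### 3.1 Moment bounds for the averaged iterates

Put $W=\bar\theta_n-\mathbb E\bar\theta_n$ and $V=\operatorname{Cov}(\bar\theta_n)$. For $u\ne0$ define
$$u_k=\frac{\mathbf 1\{k>n_0\}}{n-n_0}\,u,\quad G_{i:j}=\prod_{l=i}^j(I-\alpha_l\bar A^\top),\quad q_k=\alpha_k\sum_{j=k}^nG_{k+1:j}u_j,\quad \bar q=\max_k|q_k|_H .$$
Unrolling (1.1) around $\bar A$ gives the martingale representation
$$\langle u,W\rangle=\sum_{k=1}^nD_k,\qquad D_k=-\langle q_k,(g_k-\bar g)(\theta_{k-1})\rangle .\tag{3.3}$$
The effect of the initial error is measured by
$$\beta=\frac{|\theta_0-\theta^\star|_H}{\sigma\sqrt n}\,\kappa^2\exp\Big(-\frac\mu4\sum_{k\le n_0}\alpha_k\Big),\qquad \kappa=\frac1{\mu\alpha_1}.$$

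**Proposition 1.** *Assume A1, A2($p$), A3($p$). Then*
$$c\sigma\sqrt n\,\bar q\le|u|_V\le\|\langle u,W\rangle\|_p\le C\sigma\sqrt n\,\bar q,\qquad \bar q\le C|\bar A^{-\top}u|_H/n,$$
*and $|\langle u,\mathbb E\bar\theta_n-\theta^\star\rangle|\le C\beta|u|_V$.*

Thus no step carries more than a fraction $C/n$ of the variance, however ill-conditioned $\bar A$ is.

### 3.2 Gaussian approximation with the exact covariance

For an $r\times d$ matrix $U$ of full row rank, put $\Lambda=UVU^\top$.

**Theorem 1.** *Assume A1, A2($p$), A3($p$), with $p\ge8$ in (b) and (c). Then*

*(a) $d_K(\langle u,W\rangle,\mathcal N(0,|u|_V^2))\le Cn^{-1/2}$;*

*(b) $\rho^{\rm Conv}(UW,\mathcal N(0,\Lambda))\le C_r\,n^{-1/2+3/p}$;*

*(c) $d_K(|UW|^2,\eta^\top\Lambda\eta)\le C(d/n)^{1/28}$.*

*The same bounds hold for $\bar\theta_n-\theta^\star$ in place of $W$, after adding $C\beta$ in (a) and (b), and $C\beta^{1/3}$ in (c).*

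**Discussion.** Write $\tilde A_k=A_k-\bar A$ and $e_k=\theta_k-m_k$. By (3.3),
$$|u|_V^2=\sum_k\operatorname{Var}\langle q_k,g_k(m_{k-1})\rangle+v_{\rm mult}(u),\qquad v_{\rm mult}(u)=\sum_k\mathbb E\langle q_k,\tilde A_ke_{k-1}\rangle^2 .$$
The first sum corresponds to the linearized covariance used in [4, 5]. Those papers treat the second as a remainder. Under A3 it can be a fixed fraction of the total.

### 3.3 Lower bounds

Let $w_k$ be i.i.d. and independent of the data, with $\mathbb Ew_k=\operatorname{Var}w_k=1$ and $\|w_k\|_4\le3$. This covers Gaussian, exponential, Poisson and $\{0,2\}$-valued weights. Let $\theta_k^b$ follow (1.1) with $w_kg_k$, and put
$$W^b=\bar\theta_n^b-\bar\theta_n,\qquad \operatorname{Err}(f)=\mathbb E\sup_t\big|\mathbb P^b(f(W^b)\le t)-\mathbb P(f(W)\le t)\big| .$$

**Theorem 2.** *(a) Under A1 in the single case, A2(4) and A3(4),*
$$\operatorname{Err}(\langle u,\cdot\rangle)\ge c\,v_{\rm mult}(u)/|u|_V^2-Cn^{-1/2}.$$

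*(b) Consider least squares with $\varphi\sim\mathcal N(0,I_d)$, independent $\mathcal N(0,1)$ noise, $|\theta_0-\theta^\star|\le1$ and a constant step $1/n\le\alpha\le c/d$. Then, with absolute constants,*
$$\operatorname{Err}(\langle u,\cdot\rangle)\ge c\,\alpha d-Cn^{-1/2},\qquad \operatorname{Err}(|\cdot|^2)\ge1-\frac C{\alpha^2d^3}\ge1-\frac{Cn^2}{d^3}.$$

The failure occurs even when $\theta_0=\theta^\star$. Steps below $1/n$ offer no remedy, since they leave at least a quarter of the initial error.

**Proposition 2.** *Over models satisfying A1–A3 with suitable absolute $K,L$, every estimator of the law of $\langle u,W\rangle$ has worst-case expected $d_K$ error at least $cn^{-1/2}$. If $d\ge\delta n$ and $n$ is large, every estimator of the law of $|W|^2$ has worst-case expected error at least $c_\delta>0$.*

## 4 Antithetic multiplier bootstrap for LSA

Let $\xi_k$ be i.i.d. uniform signs independent of the data, and put $\check g_k=(g_k'-g_k'')/2$. Starting from $\theta_0$, run the pair
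$$\theta_k^\pm=\theta_{k-1}^\pm-\alpha_k(g_k\pm\xi_k\check g_k)(\theta_{k-1}^\pm),\tag{4.1}$$
and average as in (1.1). A coin thus sends one half of each update to each trajectory. In the single case, $\theta^+$ and $\theta^-$ are standard bootstrap trajectories with weights $1+\xi_k$ and $1-\xi_k$. From $M$ independent sign sequences, form
$$\hat V=-\frac1M\sum_{m=1}^M\operatorname{sym}\big[(\bar\theta_n^{+,m}-\bar\theta_n)(\bar\theta_n^{-,m}-\bar\theta_n)^\top\big],$$
where $\operatorname{sym}N=(N+N^\top)/2$. The procedure makes one pass and stores $O(Md)$ numbers. Put $\mathcal E=n^{-1/2}+M^{-1/2}$ in the batch case, and $\mathcal E=n^{-1/2}+M^{-1/2}+\beta^2$ in the single case.

**Theorem 3.** *In the batch case, $\mathbb E\hat V=V$ for arbitrary step sizes, provided only that second moments are finite. In both cases, under A1, A2(4), A3(4),*
$$\|u^\top(\hat V-V)u\|_2\le C\mathcal E\,|u|_V^2\qquad\text{for all }u .$$

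Let $\hat s^2=(u^\top\hat Vu)_+$ and $\hat\Lambda=U\hat VU^\top$, and let $\hat\Lambda_+$ be the positive part of $\hat\Lambda$. In the distances below, the estimated law is computed with $\hat V$ held fixed and is compared with the unconditional law of $W$.

**Theorem 4.** *Assume A1, A2($p$), A3($p$), with $p\ge8$ in (b) and (c).*

*(a) For every $u\neq0$ and $z\in\mathbb R$,*
$$\big|\mathbb P(\langle u,W\rangle\le z\hat s)-\Phi(z)\big|\le C(1+|z|)\,\mathcal E,\qquad \mathbb E\,d_K(\langle u,W\rangle,\mathcal N(0,\hat s^2))\le C\mathcal E .$$

*(b) $\mathbb E\,\rho^{\rm Conv}(UW,\mathcal N(0,\hat\Lambda_+))\le C_r(n^{-1/2+3/p}+\mathcal E)$.*

*(c) $\mathbb E\,d_K(|UW|^2,\eta^\top\hat\Lambda\eta)\le C(d/n)^{1/28}+C(\sqrt d\,\mathcal E)^{1/3}$.*

*The same bounds hold for $\bar\theta_n-\theta^\star$, with the additional terms of Theorem 1.*

The proofs are in Section 5.4. Informally, the weights multiply a component of $\bar\theta_n$ involving $j$ observations by a product of $j$ weights. That product has variance $2^j-1$, which is the correct factor only for $j=1$. Since $(1+\xi_k)(1-\xi_k)=0$, the two antithetic products have covariance $-1$ for every $j$.

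**Corollary 1.** *Consider least squares as in Remark 1, with $p=4$. Take $\alpha_k=c/\operatorname{Tr}H$, $n_0=\lfloor n/2\rfloor$ and $M\ge n$. Put $\varkappa=\operatorname{Tr}H/\mu$. If $n\ge C\varkappa\log(e\varkappa)$, then for all $u\ne0$ and $z>0$,*
$$\big|\mathbb P(|\langle u,\bar\theta_n-\theta^\star\rangle|\le z\hat s)-(2\Phi(z)-1)\big|\le C(1+z)/\sqrt n .$$
*The constants depend only on $K_0$ and $\sigma/s$.*

Indeed, $n_0\ge8\kappa\log\kappa$ gives $\beta\le n^{-1/2}$, and we apply Theorem 4(a) to $\pm u$.

**Discussion.** In the model of Theorem 2(b), take $\alpha=c/d$ and $n\ge Cd\log(ed)$. The standard bootstrap then has an error bounded away from zero as $n$ grows, while the antithetic one has error $O(n^{-1/2})$. For ellipsoids, Theorem 4(c) gives consistency when $d=o(n)$, $d=o(M)$ and $\beta=O(n^{-1/2})$. In fixed dimension with steps $k^{-\gamma}$, $1/2\le\gamma<1$, part (b) is weaker than [5] by the factor $n^{3/p}$. It is, however, uniform in $d$, $\mu$ and the schedule.

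## 5 Proofs

The lemmas stated in this section are proved in the appendices.

### 5.1 Proofs of Section 3.1

Rescale so that $\sigma=1$. Set $\alpha_0=\alpha_1$, $\alpha_{n+1}=\alpha_n$ and
$$\lambda_k=\alpha_{k+1}^{-1}-\alpha_k^{-1},\qquad \tau_{i:j}=\sum_{l=i}^j\alpha_l,\qquad \Gamma_{i:j}=(I-\alpha_jA_j)\cdots(I-\alpha_iA_i).$$
We choose $c_*$ so that all arguments also work with $128c_*$, as needed in Section 5.3. Lemmas 1 and 2 use only $\alpha_k\le c_*/(pK^2\operatorname{Tr}H)$ and $|\lambda_k|\le\mu/16$, so they also apply in reversed time. These two conditions give
$$\max(\alpha_k/\alpha_{k'},\,\alpha_{k'}/\alpha_k)\le1+\alpha_k\mu/15\qquad\text{if }|k-k'|=1.\tag{5.1}$$

Martingale differences satisfy $\|\sum d_k\|_p^2\le p\sum\|d_k\|_p^2$ [20]. Also, for a deterministic matrix $N$, the triangle inequality in $L^{p/2}$ shows that
$$\|\langle y,X\rangle\|_p\le|y|_\Lambda\ \text{ for all }y\quad\Longrightarrow\quad\|NX\|_p\le|N\Lambda^{1/2}|_F .\tag{5.2}$$

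**Lemma 1.** *Let a Euclidean space carry a second norm with $|x|_*^2\ge\mu|x|^2$. Let the operators $B_k$ be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with*
$$\langle x,\mathbb EB_kx\rangle\ge\tfrac58|x|_*^2,\qquad\alpha_k\mathbb E|B_kx|^2\le\tfrac14|x|_*^2 .\tag{5.3}$$
*Then $\mathbb E|(I-\alpha_kB_k)x|^2\le|x|^2-\alpha_k|x|_*^2$. Suppose that $y_k=(I-\alpha_kB_k)y_{k-1}+f_k$ is adapted and $|\langle x,\mathbb E[f_k\mid\mathcal F_{k-1}]\rangle|\le h_k|x|_*$ for all $x$. Then, for $|\nu|\le2$,*
$$\sum_k\alpha_k^{\nu+1}\mathbb E|y_{k-1}|_*^2\le4\alpha_1^\nu\mathbb E|y_0|^2+20\sum_k\alpha_k^{\nu-1}\mathbb E\big[h_k^2+\alpha_k|f_k|^2\big].$$

Let $\omega_1,\dots,\omega_n$ be independent. Call $e_k=(I-\alpha_kB_k)e_{k-1}-\alpha_k\epsilon_k$, $e_0=0$, a *regular recursion* if $(B_k,\epsilon_k)$ is a function of $\omega_k$, $\mathbb E\epsilon_k=0$, and
$$\langle x,\mathbb EB_kx\rangle\ge\tfrac34|x|_H^2,\quad\|\langle y,B_kx\rangle\|_p\le2K|x|_H|y|_H,\quad\|\langle y,\epsilon_k\rangle\|_p\le2K|y|_H .$$
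By (5.2), the operators $B_k$, $B_k^\top$ and their means satisfy (5.3) with $|\cdot|_*=|\cdot|_H$. Both $\theta_k-m_k$ and $\theta_k^\pm-m_k$ are regular.

**Lemma 2.** *A regular recursion satisfies $\|e_k\|_{H,p}\le1$ and $\|\langle y,e_k\rangle\|_p\le12K\sqrt{p\alpha_k}\,|y|$.*

**Lemma 3.** *We have $n\bar q^2\le C\sum_{k>n/2}|q_k|_H^2$, $\ \bar q\le C|\bar A^{-\top}u|_H/n$, and $|u_n|\le C\kappa\sqrt\mu\,\bar q$.*

We also need the random weights $P_k=\alpha_k\sum_{j=k}^n\Gamma_{k+1:j}^\top u_j$. They depend only on $Z_{k+1},\dots,Z_n$, and $\mathbb EP_k=q_k$. If $y_k=(I-\alpha_kA_k)y_{k-1}+\alpha_kf_k$ and $y_0=0$, unrolling around $A_k$ and around $\bar A$ gives
$$\sum_k\langle u_k,y_k\rangle=\sum_k\langle P_k,f_k\rangle=\sum_k\langle q_k,f_k-\tilde A_ky_{k-1}\rangle .\tag{5.4}$$
The differences $\tilde P_k=P_k-q_k$ satisfy $\tilde P_n=0$ and
$$\tilde P_{k-1}=\big(I-\alpha_{k-1}(A_k^\top-\lambda_{k-1}I)\big)\tilde P_k-\alpha_{k-1}\tilde A_k^\top q_k .$$
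Hence $\tilde P/\bar q$ is a regular recursion in reversed time. In particular, $\|P_k\|_{H,p}\le2\bar q$.

*Proof of Proposition 1.* Lemma 2 gives $\|D_k\|_p\le C\bar q$, and hence the upper moment bound. The function $\theta\mapsto\operatorname{Var}\langle q_k,g_k(\theta)\rangle$ is convex. Jensen's inequality, (3.2) and Lemma 3 therefore give
$$|u|_V^2\ge L^{-2}\sum_{k>n/2}|q_k|_H^2\ge cn\bar q^2 .$$

By Lemma 1, $\|\Gamma_{1:k}x\|_2\le e^{-\mu\tau_{1:k}/2}|x|$. By (5.1),
$$\sum_ke^{-\mu\tau_{1:k}/4}\le\alpha_1^{-1}\sum_k\alpha_ke^{-\mu\tau_{1:k}/6}\le6\kappa .$$
With Lemma 3, this yields
$$\Big\|\sum_k\langle u_k,\Gamma_{1:k}(\theta_0-\theta^\star)\rangle\Big\|_2\le6\kappa|u_n||\theta_0-\theta^\star|e^{-\mu\tau_{1:n_0}/4}\le C\beta|u|_V .\tag{5.5}$$
The bias is the expectation of the sum on the left. ∎

### 5.2 Proofs of Section 3.2

From now on $\omega_k$ consists of $Z_k$ and possibly further independent variables. For a function $S$ of $\omega_1,\dots,\omega_n$, let $S^{(k)}$ be its value when $\omega_k$ is replaced by an independent copy. Put
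$$\mathcal D(S)^2=\tfrac12\sum_k\mathbb E(S-S^{(k)})^2 .$$
The Efron–Stein inequality states that $\operatorname{Var}S\le\mathcal D(S)^2$.

**Lemma 4.** *Let $e,e'$ be regular recursions. Let $F_k,F_k'$ be affine maps determined by $\omega_k$, each satisfying $\|\langle y,F_k(x)\rangle\|_4\le C|y|_H(1+|x|_H)$. Let $P,P'$ be the weights of two vectors $u,u'$. Then*
$$\mathcal D\Big(\sum_k\langle P_k,F_k(e_{k-1})\rangle\langle P_k',F_k'(e_{k-1}')\rangle\Big)\le C\sqrt n\,\bar q\,\bar q' .$$
*The same holds if either or both of $P,P'$ are replaced by $q,q'$.*

**Lemma 5.** *Let $X=\sum D_k$ have variance one, where $D_k$ are martingale differences for the filtration of $(\omega_k)$. Put $\delta_k=D_k-D_k^{(k)}$ and $\Delta_k=X-X^{(k)}$. For square-integrable functions $Y,R$ of $(\omega_k)$,*
$$\mathbb E[XY]=\tfrac12\sum_k\mathbb E[\delta_k(Y-Y^{(k)})],\tag{5.6}$$
$$d_K(X+R,\eta)\le\mathbb E\Big|1-\tfrac12\sum_k\delta_k\Delta_k\Big|+2\,\mathbb E\Big|\sum_k|\delta_k|\Delta_k\Big|+\mathbb E|R|+5\mathcal D(R).$$

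*Proof of Theorem 1(a).* Normalize $|u|_V=1$, so that $\bar q\le C/\sqrt n$. Let $g_k^*$ be the independent copy of $g_k$, and set $F_k(x)=(g_k^*-g_k)(m_{k-1}+x)$. For $X=\langle u,W\rangle$,
$$\delta_k=\langle q_k,F_k(e_{k-1})\rangle,\quad\Delta_k=\langle P_k,F_k(e_{k-1})\rangle,\quad\|\delta_k\|_p+\|\Delta_k\|_p\le C\bar q .\tag{5.7}$$
The last bound uses the independence of $P_k$, $F_k$ and $e_{k-1}$. By (5.6), $\frac12\sum\delta_k\Delta_k$ has mean one. Lemma 4, with the copies included in $\omega_k$, bounds its standard deviation by $C/\sqrt n$.

Next put $f_k=|\delta_k|F_k(e_{k-1})$. Exchanging $g_k$ and $g_k^*$ changes its sign, so $f_k$ is a martingale difference. Also $\|\langle y,f_k\rangle\|_2\le C\bar q|y|_H$. Define $y_k$ as in (5.4). Lemma 1 with $\nu=-1$ and (5.2) give
$$\sum_k\mathbb E|y_{k-1}|_H^2\le20\sum_k\alpha_k\mathbb E|f_k|^2\le Cn\bar q^2 .$$
By (5.4), $\sum|\delta_k|\Delta_k=\sum\langle q_k,f_k-\tilde A_ky_{k-1}\rangle$. This is a martingale with second moment at most $Cn\bar q^4\le C/n$. Lemma 5 now gives
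$$d_K(\langle u,W\rangle+R,\eta)\le Cn^{-1/2}+\mathbb E|R|+5\mathcal D(R).\tag{5.8}$$
Take $R=0$, or take $R$ equal to the bias. ∎

*Proof of Theorem 1(b).* We follow the smoothing method of [16]. Constants here may depend on $r$. Let $X=\Lambda^{-1/2}UW$ and $\rho=\rho^{\rm Conv}(X,\eta)$, and define $\delta_k,\Delta_k$ coordinatewise. By (5.6), (5.7) and Lemma 4, with $J_k=|\delta_k|+|\Delta_k|$,
$$\mathbb E\Big|I-\tfrac12\sum_k\delta_k\Delta_k^\top\Big|_F\le Cn^{-1/2},\qquad\|J_k\|_p\le Cn^{-1/2}.$$

For a convex set $B$, let $h_s(x)=\mathbb P(\sqrt{1-s}\,x+\sqrt s\,\eta\in B)$. For $t\le1/2$, [22, Lemma 2.2] gives
$$\rho\le\tfrac43\sup_B|\mathbb Eh_t(X)-\mathbb P(\eta\in B)|+C\sqrt t .$$
The Ornstein–Uhlenbeck equation gives
$$\mathbb P(\eta\in B)-\mathbb Eh_t(X)=\int_t^1\frac{\mathbb E[\operatorname{Tr}\nabla^2h_s(X)-\langle X,\nabla h_s(X)\rangle]}{2(1-s)}\,ds .$$
Differentiate the Gaussian density, and use that $\mathbf 1_B$ is constant on any ball missing $\partial B$. For $j=2,3$, this gives
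$$|\nabla^jh_s(x)|\le C(1-s)s^{-j/2}\psi_s(x),\qquad\psi_s(x)=e^{-\operatorname{dist}(\sqrt{1-s}\,x,\partial B)/\sqrt s}.$$
The $a$-neighborhood of the boundary of a convex set is a difference of two nested convex sets, and it has Gaussian measure at most $Ca$ [3]. Hence $\mathbb E\psi_s(X)\le C(\sqrt s+\rho)$.

Put $a=n^{-1/2+1/(2p-6)}$ and $\ell=na^3$. Then $\sum_k\mathbb E[J_k^3;J_k>a]\le C/n$. Apply (5.6) to $\mathbb E\langle X,\nabla h_s(X)\rangle$ and expand $\nabla h_s(X-\Delta_k)$ at $X$. In the remainder, separate the events $J_k\le a$ and $J_k>a$. For $\sqrt t\ge a$, the integrand is at most
$$Cs^{-1}n^{-1/2}+Cs^{-3/2}\big(\ell(\sqrt s+\rho)+n^{-1}\big)$$
in absolute value. Therefore
$$\rho\le C\big[\sqrt t+\ell\log(1/t)+(\ell\rho+n^{-1})/\sqrt t\big].$$
Take $\sqrt t=2C\ell$ with $C\ge1$; if this makes $t>1/2$, the claim is trivial. We obtain $\rho\le C\ell\log(en)\le Cn^{-1/2+3/p}$. Centering at $\theta^\star$ shifts $X$ by a vector of norm at most $C\beta$, which changes Gaussian probabilities by at most $C\beta$. ∎

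*Proof of Theorem 1(c).* We may assume $d\le n$ and $|\Lambda|_F=1$, so that $\operatorname{Tr}\Lambda\le\sqrt d$. Write $UW=\sum D_k$ using (3.3), now with vector increments. By Proposition 1, the conditional $L^8$ norm of $\langle y,D_k\rangle$ given the past is at most
$$Cn^{-1/2}(1+|e_{k-1}|_H)\,|y|_\Lambda .\tag{5.9}$$
Let $N_k\sim\mathcal N(0,\operatorname{Cov}D_k)$ be mutually independent and independent of the data. By (5.2), any sum of $m$ consecutive $D_k$, or of $m$ consecutive $N_k$, has $\|\cdot\|_{\Lambda,8}$ norm at most $C\sqrt{m/n}$.

Apply Lemma 4 to each coordinate. It shows that $\sum|D_k|^2$ is within $C\operatorname{Tr}\Lambda/\sqrt n$ of $\operatorname{Tr}\Lambda$ in $L^2$. The same holds for $\sum|N_k|^2$. The off-diagonal part $Q(D)=\sum_{i\ne j}\langle D_i,D_j\rangle$ is a martingale with $L^2$ norm at most $C$. For later use we record the consequence
$$\operatorname{Var}|UW|^2\le C\big(|\Lambda|_F^2+(\operatorname{Tr}\Lambda)^2/n\big).\tag{5.10}$$
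This bound needs only $p=4$ and the estimate $\bar q\le C|y|_\Lambda/\sqrt n$ for $u=U^\top y$.

It remains to compare $Q(D)$ with $Q(N)$. Let the first three derivatives of $h$ be bounded by one. Let $Y_k$ and $Q_k$ be the sum and the off-diagonal form of $D_1,\dots,D_{k-1},N_{k+1},\dots,N_n$. Put
$$\psi_k(y,x)=\mathbb E[\langle y,D_k\rangle^2\mid e_{k-1}=x]-\mathbb E\langle y,D_k\rangle^2 .$$
Replace the summands one at a time and expand to third order. This gives
$$\mathbb Eh(Q(D))-\mathbb Eh(Q(N))=2\sum_k\mathbb E[h''(Q_k)\psi_k(Y_k,e_{k-1})]+O(n^{-1/2}).$$

Fix $m\le n$, and let $j\ge0$ be the largest multiple of $m$ smaller than $k$. Delete $D_{j+1},\dots,D_{k-1}$ to obtain $Y_k^\circ,Q_k^\circ$. Then $\|Y_k-Y_k^\circ\|_{\Lambda,8}\le C\sqrt{m/n}$. The difference
$$Q_k-Q_k^\circ=2\sum_{j<i<k}\Big\langle D_i,\sum_{l<i}D_l+\sum_{l>k}N_l\Big\rangle$$
is a martingale with $L^2$ norm at most $C\sqrt{m/n}$. By (5.9) and Hölder's inequality, passing to $Y_k^\circ,Q_k^\circ$ changes the sum over $k$ by at most $C\sqrt{m/n}$.

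Let $\hat e$ be the recursion $e$ with $Z_1,\dots,Z_j$ resampled. Then $\hat e_{k-1}$ has the law of $e_{k-1}$ and is independent of $(Y_k^\circ,Q_k^\circ)$. Hence $\mathbb E[h''(Q_k^\circ)\psi_k(Y_k^\circ,\hat e_{k-1})]=0$. Moreover,
$$|\psi_k(y,x)-\psi_k(y,\hat x)|\le Cn^{-1}|y|_\Lambda^2(1+|x|_H+|\hat x|_H)|x-\hat x|_H ,$$
and Lemmas 1 and 2 give
$$\sum_{k>j}\mathbb E|e_{k-1}-\hat e_{k-1}|_H^2\le4\alpha_{j+1}^{-1}\mathbb E|e_j-\hat e_j|^2\le Cd .$$
Each block of $m$ indices thus contributes at most $C\sqrt{md}/n$, and all blocks together at most $C\sqrt{d/m}$. Take $m=\lceil\sqrt{nd}\rceil$ and restore the diagonals. We get
$$|\mathbb Eh(|UW|^2)-\mathbb Eh(\eta^\top\Lambda\eta)|\le C(d/n)^{1/4}.$$

Since $\operatorname{Var}(\eta^\top\Lambda\eta)=2$, the Carbery–Wright inequality [7] gives
$$\sup_t\mathbb P(|\eta^\top\Lambda\eta-t|\le a)\le C\sqrt a .\tag{5.11}$$
Smoothing indicators at scale $a\le1$ bounds $d_K$ by $C\sqrt a+Ca^{-3}(d/n)^{1/4}$. Take $a=(d/n)^{1/14}$.

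By (5.11) and Markov's inequality, an additive perturbation $R$ increases the $d_K$ distance to $\eta^\top\Lambda\eta$ by at most $C(\mathbb E|R|)^{1/3}$. Centering at $\theta^\star$ is such a perturbation, with $\mathbb E|R|\le C(\beta+\beta^2)$. ∎

### 5.3 Proofs of Section 3.3

*Proof of Theorem 2.* (a) Let $\mathcal S_k(\Sigma)=\operatorname{Cov}g_k(m_{k-1})+\mathbb E\tilde A_k\Sigma\tilde A_k^\top$. The matrices $\Sigma_k=\operatorname{Cov}\theta_k$ satisfy
$$\Sigma_k=(I-\alpha_k\bar A)\Sigma_{k-1}(I-\alpha_k\bar A)^\top+\alpha_k^2\mathcal S_k(\Sigma_{k-1}).$$
We have $\mathbb E\theta_k^b=m_k$ and $\operatorname{Cov}(w_kg_k(\theta))\succeq2\operatorname{Cov}g_k(\theta)$. By induction, $\operatorname{Cov}\theta_k^b\succeq2\Sigma_k$. Hence
$$\operatorname{Var}\langle u,\bar\theta_n^b\rangle\ge2\sum_kq_k^\top\mathcal S_k(2\Sigma_{k-1})q_k=2|u|_V^2+2v_{\rm mult}(u).$$
Since $\mathbb E^b\bar\theta_n^b=\bar\theta_n$, it follows that
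$$\operatorname{Var}\langle u,W^b\rangle\ge|u|_V^2+2v_{\rm mult}(u).\tag{5.12}$$

The pair $(\theta,\theta^b)$ is an LSA recursion whose update satisfies (3.1) with $H\oplus H$ and $8K$. The weights of the functional $\langle u,W^b\rangle$ are $(-q_k,q_k)$. The proof of Theorem 1(a) used (3.1) only for the full update. It used (3.2) only to bound the weights by $C/\sqrt n$ times the standard deviation, and (5.12) provides that bound here.

So the unconditional law of $\langle u,W^b\rangle$ is within $C/\sqrt n$ of the centered Gaussian law with the same variance. By Jensen's inequality, $\operatorname{Err}$ is at least the distance between the unconditional laws. We conclude from (5.12) and the bound $d_K(\mathcal N(0,1),\mathcal N(0,1+t))\ge c\min(t,1)$.

(b) Here $H=I$ and $K,L$ are absolute. For $k\ge\lfloor n/2\rfloor$,
$$\Sigma_k\succeq\alpha^2\sum_{i<k}(1-\alpha)^{2i}I\succeq c\alpha I .$$
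Also $\mathbb E\langle q,\tilde A_kx\rangle^2\ge|q|^2|x|^2$. Lemma 3 and Proposition 1 give $v_{\rm mult}(u)\ge c\alpha d|u|_V^2$, which proves the first bound.

Summing (5.12) over a basis gives $\mathbb E|W^b|^2\ge(1+c\alpha d)\operatorname{Tr}V$, while $\mathbb E|W|^2=\operatorname{Tr}V$. Each $q_k$ is a fixed scalar multiple of $u$, so Proposition 1 shows that all eigenvalues of $V$ are comparable. Since $d\le n$, (5.10) with $\Lambda=V$ bounds the variances of both $|W|^2$ and $|W^b|^2$ by $C(\operatorname{Tr}V)^2/d$. Apply Chebyshev's inequality at the midpoint of the two means. ∎

*Proof of Proposition 2.* Suppose that two data laws have Kullback–Leibler divergence at most $D$, and that their targets are at distance $t$. Le Cam's two-point bound then gives a worst-case risk of at least $cte^{-D}$. We take $A_k=I$ and $\theta_0=0$.

For the first claim, let $d=1$ and $b_k\sim\mathcal N(0,s^2)$ with $s\in\{1,1+n^{-1/2}\}$. Then $D\le C$ and $t\ge cn^{-1/2}$.

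For the second, let $b_k=\zeta_k\eta_k$ with independent $\zeta_k\sim\text{Bernoulli}(\pi)$, $\pi\ge1/2$. Then $|W|^2$ has the law of $|\eta|^2\sum t_k^2\zeta_k$, where the scalars $t_k$ satisfy $\max t_k^2\le C\sum t_k^2/n$ by Lemma 3. Its mean is proportional to $\pi$, and its relative standard deviation is at most $C(n^{-1/2}+d^{-1/2})$. Take $\pi\in\{1/2,1/2+C_\delta n^{-1/2}\}$ with $C_\delta$ large. Then $t\ge1/2$ by Chebyshev's inequality, while $D$ is bounded in terms of $\delta$. ∎

### 5.4 Proofs of Section 4

*Proof of Theorem 3.* Put $T=\langle u,\bar\theta_n\rangle$, $T^\pm=\langle u,\bar\theta_n^\pm\rangle$ and $\Pi=-(T^+-T)(T^--T)$. Then $\hat v=u^\top\hat Vu$ is the average of $M$ conditionally independent copies of $\Pi$. Since the updates are affine, induction gives $\mathbb E^b\theta_k^\pm=\theta_k$. Hence
$$\mathbb E\Pi=\operatorname{Var}T-\operatorname{Cov}(T^+,T^-).$$

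In the batch case, the two updates in (4.1) are a random permutation of an i.i.d. pair. The two trajectories are therefore independent, and $\mathbb E\hat V=V$.

In the single case, given the signs, the two trajectories use disjoint observations. So $\operatorname{Cov}(T^+,T^-)$ equals the covariance of $\mathbb E[T^+\mid\xi]$ and $\mathbb E[T^-\mid\xi]$. Since $\bar g(\theta^\star)=0$, the variable $\mathbb E[T^\pm\mid\xi]-\langle u,\theta^\star\rangle$ is the conditional mean of the sum in (5.5) for the recursion $\theta^\pm$. Thus $|\operatorname{Cov}(T^+,T^-)|\le C\beta^2|u|_V^2$.

We turn to the fluctuations, with $|u|_V=1$. Subtracting (1.1) from (4.1) and using (5.4),
$$T^\pm-T=\mp\sum_k\xi_k\langle P_k,\check g_k(\theta_{k-1}^\pm)\rangle .$$
Both sums are martingales under $\mathbb P^b$. Therefore
$$\mathbb E^b\Pi=\mathbb E^bS,\qquad S=\sum_k\langle P_k,\check g_k(\theta_{k-1}^+)\rangle\langle P_k,\check g_k(\theta_{k-1}^-)\rangle .$$
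Lemma 4 with $\omega_k=(Z_k,\xi_k)$ gives $\mathcal D(S)\le C/\sqrt n$. The upper moment bound of Proposition 1 and the bound (5.7) also hold for $\theta^\pm$. By Hölder's inequality, $\|\Pi-\Pi^{(k)}\|_2\le C/\sqrt n$, so $\mathcal D(\Pi)\le C$.

Now let $\omega_k$ contain $Z_k$ and all $M$ signs at time $k$. Condition on the data and on the copy of $Z_k$. Then $\hat v-\hat v^{(k)}$ is an average of $M$ i.i.d. terms, each with the same conditional mean as $S-S^{(k)}$. Consequently,
$$\mathcal D(\hat v)^2\le\mathcal D(S)^2+\mathcal D(\Pi)^2/M\le C(n^{-1}+M^{-1}).\tag{5.13}$$
The Efron–Stein inequality completes the proof. ∎

*Proof of Theorem 4.* Let $|u|_V=1$ and $R=z\big(1-\sqrt{\max(\hat v,1/2)}\big)$. By Theorem 3 and (5.13), $\mathbb E|R|+\mathcal D(R)\le C|z|\mathcal E$. The events $\{\langle u,W\rangle\le z\hat s\}$ and $\{\langle u,W\rangle+R\le z\}$ agree unless $\hat v<1/2$, which has probability at most $C\mathcal E$. The coverage bound follows from (5.8). To center at $\theta^\star$, add the bias to $R$.

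By [11], the total variation distance between $\mathcal N(0,\Lambda)$ and $\mathcal N(0,\hat\Lambda_+)$ is at most $\frac32|\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}-I|_F$. This is trivially true when $\hat\Lambda$ is not positive definite. By Theorem 3 and polarization, its expectation is at most $Cr\mathcal E$. Together with Theorem 1, this proves (b) and the rest of (a).

For (c), normalize $|\Lambda|_F=1$. Theorem 3, applied conditionally on $\eta$, gives
$$\mathbb E|\eta^\top(\hat\Lambda-\Lambda)\eta|\le C\mathcal E\operatorname{Tr}\Lambda\le C\mathcal E\sqrt d .$$
Apply the perturbation bound following (5.11) with $\hat\Lambda$ fixed. Jensen's inequality and Theorem 1(c) finish the proof. ∎

## 6 Conclusion

The standard multiplier bootstrap overcounts the variance created by multiplicative noise, so it requires small steps and moderate dimension. Antithetic pairs remove this bias at all orders. They give confidence intervals whose accuracy depends on the problem only through the ratios $K$ and $L$, once the initial error has been forgotten. Three questions remain open: the sharp exponents in parts (b) and (c) of Theorem 4, whether ellipsoids can be calibrated with fewer than $d$ pairs, and the extension to Markov data.

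## References

1. B. Agrawalla, K. Balasubramanian, P. Ghosal. Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734, 2025.
2. F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
3. K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.
4. B. Butyrin, E. Moulines, A. Naumov, S. Samsonov, Q.-M. Shao, Z.-S. Zhang. Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375, 2025.
5. B. Butyrin, E. Moulines, A. Naumov, S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
6. Z.-J. Cai, J.-C. Yang, Z.-S. Zhang. Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022, 2026.
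7. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
8. S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36, 2008.
9. L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
10. M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38, 2017.
11. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
12. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
13. N. El Karoui, E. Purdom. Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19, 2018.
14. X. Fang, Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34, 2024.
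15. Y. Fang, J. Xu, L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19, 2018.
16. F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.* 19, 1991.
17. M. Liu, Z. Shang, Y. Yang. Scalable statistical inference in non-parametric least squares. arXiv:2310.00881, 2023.
18. W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett, M. I. Jordan. On linear stochastic approximation: fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*, 2020.
19. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
20. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
21. S. Samsonov, E. Moulines, Q.-M. Shao, Z.-S. Zhang, A. Naumov. Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS*, 2024.
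22. M. Schulte, J. E. Yukich. Multivariate second order Poincaré inequalities for Poisson functionals. *Electron. J. Probab.* 24, 2019.
23. Q.-M. Shao, Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 2019.
24. Q.-M. Shao, Z.-S. Zhang. Berry–Esseen bounds for functionals of independent random variables. *Stochastic Process. Appl.*, 2025.
25. Q. Wang, B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* 24, 2014.
26. W. Wu, G. Li, Y. Wei, A. Rinaldo. Statistical inference for temporal difference learning with linear function approximation. arXiv:2410.16106, 2024.
27. T. Xu, R. Zhu, X. Shao. On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008, 2022.

## A Proofs of the lemmas of Section 5.1

*Proof of Lemma 1.* The contraction follows by expanding the square. For the second claim, bound the two cross terms by
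$$2h|y|_*\le\tfrac\alpha4|y|_*^2+4h^2/\alpha,\qquad2\alpha|By||f|\le\alpha^2|By|^2+|f|^2 .$$
This gives
$$\mathbb E|y_k|^2\le\mathbb E|y_{k-1}|^2-\tfrac12\alpha_k\mathbb E|y_{k-1}|_*^2+c_k,\qquad c_k=\mathbb E[4h_k^2/\alpha_k+2|f_k|^2].$$
By (5.1), $\alpha_{k+1}^\nu\le\alpha_k^\nu(1+\alpha_k\mu/4)$. Since $\mu|y|^2\le|y|_*^2$,
$$\alpha_{k+1}^\nu\mathbb E|y_k|^2\le\alpha_k^\nu\big(\mathbb E|y_{k-1}|^2-\tfrac14\alpha_k\mathbb E|y_{k-1}|_*^2+\tfrac54c_k\big).$$
Sum over $k$. ∎

*Proof of Lemma 2.* Suppose that $\|e_j\|_{H,p}\le1$ for $j<k$. Put $y_k=y$ and $y_{j-1}=(I-\alpha_j\mathbb EB_j^\top)y_j$. Then
$$\langle y,e_k\rangle=-\sum_{j\le k}\alpha_j\langle y_j,\epsilon_j+(B_j-\mathbb EB_j)e_{j-1}\rangle$$
is a martingale whose increments have $L^p$ norm at most $6K\alpha_j|y_j|_H$. Lemma 1 in reversed time, with $\nu=1$, gives $\sum\alpha_j^2|y_j|_H^2\le4\alpha_k|y|^2$. This proves the second bound at time $k$. By (5.2),
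$$\|e_k\|_{H,p}^2\le144pK^2\alpha_k\operatorname{Tr}H\le1,$$
which closes the induction. ∎

*Proof of Lemma 3.* Write $A=\bar A^\top$, and let $\|\cdot\|_H$ be the operator norm induced by $|\cdot|_H$. We first show that, for $G=G_{i:j}$ and $\tau=\tau_{i:j}$,
$$\|G\|_H\le Ce^{-\mu\tau/4}.\tag{A.1}$$

By (3.1) and A3, every $z$ in the numerical range of $A$ satisfies $|z|\le K\operatorname{Re}z$ and $|1-\alpha_lz|^2\le1-\alpha_l\operatorname{Re}z$. For a polynomial $f$, the norm $\|f(A)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ over the numerical range [10]. Hence $\|AG\|\le2K/\tau$. Lemma 1 gives $\|G\|\le e^{-\mu\tau/2}$. Therefore
$$|Gx|_H^2\le\langle Gx,AGx\rangle\le(2K/\tau)e^{-\mu\tau/2}|x|^2 .\tag{A.2}$$
This proves (A.1) when $\mu\tau\ge1$.

When $0<\mu\tau<1$, write $x=y+v$ with $y=(I+\tau A)^{-1}x$ and $v=\tau Ay$. Then
$$|v|^2=\tau\langle x-y,Ay\rangle\le\tau(K|x|_H|y|_H-|y|_H^2).$$
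So $|y|_H\le K|x|_H$ and $|v|\le K\sqrt\tau|x|_H$, and (A.2) gives $|Gv|_H\le C|x|_H$. Next,
$$Gy=y-\tau^{-1}\sum_{l=i}^j\alpha_lG_{i:l-1}v .$$
Summing the contraction of Lemma 1 gives $\sum_l\alpha_l|G_{i:l-1}v|_H^2\le|v|^2$. By Cauchy–Schwarz, $|Gy|_H\le|y|_H+|v|/\sqrt\tau\le C|x|_H$. This proves (A.1).

Now write $q_k=R_ku_n$, where $R_k=\alpha_k\sum_{j=k'}^nG_{k+1:j}$ and $k'=\max(k,n_0+1)$. By (5.1), $\alpha_k\le\alpha_je^{\mu\tau_{k+1:j}/15}$. Hence
$$\|R_k\|_H\le\alpha_k\sum_{j=k}^n\|G_{k+1:j}\|_H\le C\sum_{j=k}^n\alpha_je^{-\mu\tau_{k+1:j}/6}\le C\min(n\alpha_1,1/\mu)\le Cn\alpha_n .$$
The last step uses $1/\alpha_n\le1/\alpha_1+n\mu/16$. Summation by parts gives
$$R_kA=\frac{\alpha_k}{\alpha_{k'}}G_{k+1:k'}-\frac{\alpha_k}{\alpha_{n+1}}G_{k+1:n+1}+\alpha_k\sum_{j=k'}^n\lambda_jG_{k+1:j}.$$
The same estimates show that $\|R_kA\|_H\le C$. This proves the second claim.

With $q_{n+1}=0$, we have $u_k=q_k/\alpha_k-q_{k+1}/\alpha_{k+1}+Aq_{k+1}$. Put $n_1=\lfloor n/2\rfloor$ and $N=n-n_1$. Multiply by $k-n_1$ and sum over $k>n_1$ to get
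$$\frac{N(N+1)}2\,u_n=\sum_{k>n_1}\frac{q_k}{\alpha_k}+A\sum_{k>n_1}(k-n_1)q_{k+1}.$$
Thus $u_n=x/(n\alpha_n)+Ay$, where $|x|_H,|y|_H\le\frac8n\sum_{k>n/2}|q_k|_H$. Applying $R_k$ gives $\bar q\le\frac Cn\sum_{k>n/2}|q_k|_H$, and the first claim follows by Cauchy–Schwarz.

Finally, $1/(n\alpha_n)\le2/\alpha_1$ and $|Ay|\le K\|H\|^{1/2}|y|_H\le|y|_H/(\alpha_1\sqrt\mu)$. The same decomposition therefore gives $|u_n|\le C\bar q/(\alpha_1\sqrt\mu)$, which is the third claim. ∎

## B Proofs of the lemmas of Section 5.2

*Proof of Lemma 4.* Normalize $\bar q=\bar q'=1$, and denote the sum by $S$. Let $\operatorname{Var}_j$ be the variance over $\omega_j$ alone, so that $\mathcal D(S)^2=\sum_j\mathbb E\operatorname{Var}_jS$. Split $S=S_{<j}+S_j+S_{>j}$ according to the index $k$. The variables $P_j$, $\omega_j$ and $e_{j-1}$ are independent, so $\mathbb ES_j^2\le C$.

Let $\mathcal G_k=\sigma(\omega_{k+1},\dots,\omega_n)$. We have $S_{>j}=\sum_{k>j}a_k(e_{k-1})a_k'(e_{k-1}')$, where $a_k(x)=a_k(0)+\langle\phi_k,x\rangle$ is a $\mathcal G_{k-1}$-measurable affine function, and likewise $a_k'$. Conditionally on $\mathcal G_k$, both satisfy
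$$\|a_k(0)\|_4\le\chi_k,\qquad\|\langle\phi_k,x\rangle\|_4\le\chi_k|x|_H,\qquad\text{where }\mathbb E\chi_k^4\le C .\tag{B.1}$$
Here one may take $\chi_k=C(|P_k|_H+|P_k'|_H)$.

The sum $S_{<j}$ has the same structure in reversed time. Its regular recursions are $\tilde P,\tilde P'$, which are replaced by zero when the weights are deterministic. Its affine functions are $x\mapsto\langle q_k+x,F_k(e_{k-1})\rangle$ and the primed analogue, with $\chi_k=C(1+|e_{k-1}|_H+|e_{k-1}'|_H)$. It therefore suffices to deduce $\sum_j\mathbb E\operatorname{Var}_jS_{>j}\le Cn$ from (B.1).

*Step 1: backward recursions.* We can write
$$S_{>j}=c_j+\langle l_j,e_j\rangle+\langle l_j',e_j'\rangle+\langle e_j,N_je_j'\rangle ,$$
with $\mathcal G_j$-measurable coefficients that vanish at $j=n$. They satisfy
$$N_{j-1}=(I-\alpha_jB_j)^\top N_j(I-\alpha_jB_j')+\phi_j\phi_j'^\top,$$
$$l_{j-1}=(I-\alpha_jB_j)^\top(l_j-\alpha_jN_j\epsilon_j')+a_j'(0)\phi_j,$$
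and symmetrically for $l'$.

*Step 2: the matrix coefficient.* Equip matrices with the Frobenius product and with $|N|_*^2=|H^{1/2}N|_F^2+|NH^{1/2}|_F^2$. The first recursion is driven by the operator
$$\mathcal B_jN=B_j^\top N+NB_j'-\alpha_jB_j^\top NB_j' .$$
By (5.2), the Frobenius norms of $B_jN$, $B_j^\top N$ and $NB_j'$ are at most $2K\sqrt{\operatorname{Tr}H}\,|N|_*$ in $L^4$. Those of $\alpha_jB_j$ and $\alpha_jB_j'$ are at most one in $L^4$. Since $\langle N,B_j^\top NB_j'\rangle=\langle B_jN,NB_j'\rangle$, we get
$$\langle N,\mathbb E\mathcal B_jN\rangle\ge(\tfrac34-c_*)|N|_*^2,\qquad\alpha_j\mathbb E|\mathcal B_jN|_F^2\le9c_*|N|_*^2 .$$
So (5.3) holds. For an orthonormal basis $(v_i)$,
$$\big|\mathbb E[\langle\phi_j,N\phi_j'\rangle\mid\mathcal G_j]\big|\le\chi_j^2\sum_i|Nv_i|_H|v_i|_H\le\chi_j^2\sqrt{\operatorname{Tr}H}\,|N|_* .$$
Also $\mathbb E|\phi_j\phi_j'^\top|_F^2\le C(\operatorname{Tr}H)^2$. Since $\alpha_j\operatorname{Tr}H\le1$, Lemma 1 with $\nu=2$ gives
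$$\sum_j\alpha_j^3\,\mathbb E|N_j|_*^2\le Cn .\tag{B.2}$$

*Step 3: the vector coefficients.* The forcing term for $l$ is $f_j=a_j'(0)\phi_j-\alpha_j(I-\alpha_jB_j)^\top N_j\epsilon_j'$. Given $\mathcal G_j$, the vector $N_j\epsilon_j'$ is centered and has $L^4$ norm at most $C|N_j|_*$. In Lemma 1 we may therefore take $h_j=\chi_j^2+C\alpha_j^{3/2}|N_j|_*$. Also $\alpha_j\mathbb E|f_j|^2\le C+C\alpha_j^3\mathbb E|N_j|_*^2$. With $\nu=1$ and (B.2),
$$\sum_j\alpha_j^2\,\mathbb E\big[|l_j|_H^2+|l_j'|_H^2\big]\le Cn .\tag{B.3}$$

*Step 4: the influence of $\omega_j$.* Write $e_j=e_{j-1}-\alpha_jz_j$ with $z_j=\epsilon_j+B_je_{j-1}$, and define $z_j'$ likewise. The part of $S_{>j}$ that depends on $\omega_j$ is
$$-\alpha_j\langle l_j+N_je_{j-1}',z_j\rangle-\alpha_j\langle l_j'+N_j^\top e_{j-1},z_j'\rangle+\alpha_j^2\langle z_j,N_jz_j'\rangle .$$
The coefficients, the variable $\omega_j$, and the pair $(e_{j-1},e_{j-1}')$ are mutually independent. Over $\omega_j$ we have $\|\langle y,z_j\rangle\|_4\le2K(1+|e_{j-1}|_H)|y|_H$. For fixed $N$, Lemma 2 and (5.2) give
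$$\|Ne_{j-1}'\|_{H,4}\le C\sqrt{\alpha_j}\,|N|_*,\qquad\|z_j\|_4\le C\sqrt{\operatorname{Tr}H},\qquad\|Nz_j'\|_4\le C|N|_* ,$$
and symmetrically. By Hölder's inequality,
$$\mathbb E\operatorname{Var}_jS_{>j}\le C\alpha_j^2\,\mathbb E\big[|l_j|_H^2+|l_j'|_H^2\big]+C\alpha_j^3\,\mathbb E|N_j|_*^2 .$$
Sum over $j$ and use (B.2) and (B.3). ∎

*Proof of Lemma 5.* We have $\mathbb E[D_k^{(k)}\mid\omega_1,\dots,\omega_n]=0$, so $\mathbb E[\delta_kY]=\mathbb E[D_kY]$. Exchanging $\omega_k$ with its copy gives $\mathbb E[\delta_kY^{(k)}]=-\mathbb E[\delta_kY]$. This proves (5.6).

Let $f$ be the bounded solution of $f'(y)=yf(y)+\mathbf 1\{y\le z\}-\Phi(z)$. By [9, Lemma 2.3], the functions $f$, $f'$ and $yf(y)$ are bounded by one, and $yf(y)$ is increasing. Thus, up to a constant, $f'$ is a difference of two nondecreasing functions bounded by one.

Put $Y=X+R$ and $\Delta_k'=Y-Y^{(k)}$. By (5.6),
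$$\mathbb E[Xf(Y)]=\tfrac12\,\mathbb E\Big[f'(Y)\sum_k\delta_k\Delta_k'\Big]+\tfrac12\sum_k\mathbb E\Big[\delta_k\int_{Y^{(k)}}^Y(f'(t)-f'(Y))\,dt\Big].$$
For nondecreasing $h$,
$$\Big|\int_{Y^{(k)}}^Y(h(t)-h(Y))\,dt\Big|\le\Delta_k'\big(h(Y)-h(Y^{(k)})\big).$$
By exchangeability,
$$\tfrac12\sum_k\mathbb E\big[|\delta_k|\Delta_k'(h(Y)-h(Y^{(k)}))\big]=\mathbb E\Big[h(Y)\sum_k|\delta_k|\Delta_k'\Big].$$
Since $\mathbb P(Y\le z)-\Phi(z)=\mathbb E[f'(Y)-Xf(Y)-Rf(Y)]$, we obtain
$$d_K(Y,\eta)\le\mathbb E\Big|1-\tfrac12\sum_k\delta_k\Delta_k'\Big|+2\,\mathbb E\Big|\sum_k|\delta_k|\Delta_k'\Big|+\mathbb E|R| .$$
Finally, $\Delta_k'-\Delta_k=R-R^{(k)}$ and $\sum\mathbb E\delta_k^2=2$. By Cauchy–Schwarz, replacing $\Delta_k'$ with $\Delta_k$ costs at most $5\mathcal D(R)$. ∎
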